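# Density Characterizes Efficient Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample can support $T$ adaptive statistical queries when its size is only logarithmic in $T$, but efficient mechanisms need about $\sqrt T$ samples in the worst case. Huh recently obtained efficiency and logarithmic sample size together for distributions that are dense in a known prior, and asked for the weakest condition that permits this. We answer the question for every convex class of distributions: approximate density in a single prior is necessary as well as sufficient.

The answer is quantitative. Define the *density defect* of a class as its worst-case total variation distance from the dense distributions, under the best choice of prior. Every error above the defect is achievable efficiently with polylogarithmically many samples. Every error below it requires $\Omega(\sqrt T)$ samples. For mechanisms that access queries by evaluating them, the theorem is unconditional and also determines the cost per query up to polylogarithmic factors.

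For general polynomial-size mechanisms, the same threshold holds with pseudodensity in place of density, assuming obfuscation of evasive circuits. One-way functions suffice for classes that contain an efficiently decodable code, including smoothed distributions. Finally, assuming local pseudorandom generators, the $\sqrt T$ barrier persists for conjunctions on $d$ attributes up to $d^{1-\zeta}$ samples, for any fixed $\zeta>0$.

## 1 Introduction

An analyst who chooses each question after seeing earlier answers can overfit the data used to answer them. Adaptive data analysis (ADA) [DFH+15a, HU14] places a mechanism between the analyst and the sample. The mechanism must estimate the population mean of each of $T$ adaptively chosen queries.

The number of samples this takes depends on the available computation. Private multiplicative weights needs a number logarithmic in $T$, but it processes the entire data domain [HR10, BNS+16]. Adding noise to empirical means is fast and needs about $\sqrt T$ samples. If one-way functions exist, no efficient mechanism does better on all distributions [HU14, SU15].

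Huh [Huh26] showed that an assumption on the data removes this conflict. It suffices that $D\le P/\lambda$ pointwise, where $P$ is a known samplable prior and $\lambda$ is inverse polynomial. That work asks for the weakest condition, relative to a prior, under which efficient mechanisms keep a logarithmic dependence on $T$. There are many candidates, such as bounded relative entropy, high entropy, or independent noise in every record.

These conditions, like density itself, define classes closed under mixtures. We prove that such a class admits efficient ADA only to the extent that it is dense in a single prior.

### 1.1 Main Results

**The Optimal Error of Efficient Mechanisms.** For a class $\mathcal C$ of distributions, define the *density defect*

$$\Delta_\lambda(\mathcal C)=\min_P\ \sup_{D\in\mathcal C}\ \max_A\ \big[D(A)-P(A)/\lambda\big].$$

Here $P$ ranges over distributions and $A$ over sets of records. A *probe* is a record on which the mechanism evaluates a query. Queries take values in $\{-1,1\}$.

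**Theorem 1.1 (Restatement of Theorems 3.1 and 4.1).** *Let $\mathcal C$ be a convex class on a finite domain, and let $0<\lambda\le1$ and $0<\eta\le1/2$.*

1. *Given a sampler for an optimal prior, a mechanism answers $T$ adaptive queries within $\Delta_\lambda(\mathcal C)+\eta$ with probability at least $2/3$. It uses $O(\eta^{-4}\log\frac1{\lambda\eta}\log\frac T\eta)$ samples and $O(\lambda^{-1}\eta^{-3}\log 2T)$ additional probes per round.*
2. *Suppose a mechanism has $M$ samples, accesses queries only by evaluation, and makes at most $\eta/(40\lambda)$ probes in its first $O(\eta^{-5}M^2)$ rounds. Then an analyst can force an error greater than $\Delta_\lambda(\mathcal C)-\eta$ in those rounds, with probability at least $2/3$.*

The two error bounds have the same leading constant. For fixed $\eta$ and polylogarithmic sample size, the two bounds on probes per round also agree up to polylogarithmic factors. Corollary 3.2 extends the characterization to unions of $m$ convex classes, at a cost polynomial in $\log m$.

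**Necessity of Pseudodensity.** A mechanism might also inspect the circuit that computes a query. In that setting, the relevant defect counts only sets $A$ with small circuits. Theorem 5.1 shows that this computational defect is the exact error threshold for polynomial-size mechanisms. Its lower bound assumes obfuscation of evasive circuits. The threshold is zero precisely when the class is pseudodense in Huh's sense. For classes containing an efficiently decodable code, Theorem 5.2 proves the lower bound from one-way functions.

**Hardness for Simple Queries.** One could instead try to restrict the queries. Theorem 5.3 shows that efficient mechanisms need $\Omega(\min\{\sqrt T,d^{1-\zeta}\})$ samples even for monotone conjunctions on $d$ attributes, at a constant accuracy depending on $\zeta$. The assumption is a local pseudorandom generator with polynomial stretch. Thus the better of noise addition and plain empirical averaging is nearly optimal, although an inefficient mechanism needs only $\tilde O(\sqrt d\log T)$ samples [BNS+16].

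### 1.2 Technical Overview

The definition of $\Delta_\lambda$ is a zero-sum game. An optimal strategy for the minimizing player is a prior, which gives the mechanism. An optimal strategy for the maximizing player gives the attack.

The maximizing strategy is a random pair $(A,D_A)$ with $D_A\in\mathcal C$. On average, $D_A$ puts mass about $\Delta_\lambda$ or more on $A$. Yet each fixed record lies in $A$ with probability at most $\lambda$. We draw many independent pairs and mix their distributions, which keeps the population inside $\mathcal C$. Most components contribute no sample, and fewer than about $1/\lambda$ probes rarely find their sets. The sets can therefore serve as the users of a fingerprinting code. The attack needs accuracy only when all remaining users receive the same bit, which is why it loses no constant factor.

The mechanism runs multiplicative weights relative to the prior, with weights capped so that their averages can be estimated by sampling. Its analysis discards the records on which the final weight is capped. This set has small prior mass, so its population mass is at most the defect plus $O(\eta)$. It is also a threshold of a few past queries, so the same proof handles the computational defect.

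### 1.3 Related Work

The closest work is [Huh26]. We use its lazy update structure and its transcript-counting argument, which goes back to [DFH+15b]. The sample bound there is linear in $1/\lambda$. Logarithmic dependence on $1/\lambda$ is familiar from private query release for smooth distributions [HR10, HRS20]. Capped exponential weights come from boosting [DW00], and their use here is a version of the dense model theorem [RTTV08]. The new feature of our upper bound is that its error matches the lower bound. At defect zero, the smallest possible $1/\lambda$ is the Shtarkov sum of the class [Sht87].

Hardt and Ullman [HU14] and Steinke and Ullman [SU15] introduced the fingerprinting attacks on ADA and the use of encryption to hide unsampled users. They choose the hard distribution freely, whereas we must find one inside an arbitrary convex class. Lemma 4.3 is a variant of their interactive tracing argument with the score of Tardos [Tar03]. We include a short proof.

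Ullman [Ull13] used local generators to prove hardness of privately answering constant-depth circuit queries. Daniely and Vardi [DV21] used them to prove hardness of learning. Other work studies the statistical dependence on accuracy and dimension [LT25] or restricts the analyst's knowledge [Eld16, NST23].

### 1.4 Organization

Section 2 defines the model and the defect. Section 3 gives the mechanism, and Section 4 gives the matching lower bound. Section 5 treats polynomial-size mechanisms, and Section 6 discusses limitations. Full proofs are in the appendices.

## 2 Preliminaries

**Notation.** The domain $\mathcal X$ is finite, and $[N]=\{1,\dots,N\}$. For a function $q$ and a measure $\nu$, put $q(\nu)=\sum_xq(x)\nu(x)$. For a sample $S$, the empirical mean is $q(S)$. We use $\operatorname{sgn}(0)=0$. Throughout, $M,T\ge1$, $0<\lambda\le1$ and $0<\eta,\delta\le1/2$. Classes are nonempty, and a class is *convex* if it is closed under finite mixtures.

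### 2.1 Problem Setting: Adaptive Data Analysis

> **Game 1: Adaptive queries over $\mathcal C$**
>
> 1. The analyst chooses $D\in\mathcal C$.
> 2. The mechanism privately receives $S\sim D^M$.
> 3. For $t\in[T]$, the analyst chooses $q_t:\mathcal X\to\{-1,1\}$ and receives an answer $a_t\in[-1,1]$.

**Definition 2.1 (Accuracy).** A mechanism is *$(\epsilon,\delta)$-accurate on $\mathcal C$* if, against every analyst, $\max_t|a_t-q_t(D)|\le\epsilon$ with probability at least $1-\delta$.

A *black-box* mechanism learns about queries only by evaluating them. It may evaluate current or past queries on adaptively chosen records, and its other computation is unrestricted. It *makes at most $\tau$ probes* if every execution evaluates queries on at most $\tau$ distinct records. Noise addition, private multiplicative weights and Huh's mechanism are all black-box.

### 2.2 The Density Defect

**Definition 2.2 (Defect).** For a family $\mathcal F$ of subsets of $\mathcal X$ containing $\emptyset$, let

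$$\Delta_\lambda(\mathcal C;\mathcal F)=\min_P\ \sup_{D\in\mathcal C}\ \max_{A\in\mathcal F}\ \big[D(A)-P(A)/\lambda\big].$$

We omit $\mathcal F$ when it contains all sets.

With all sets allowed, the inner maximum equals $\sum_x(D(x)-P(x)/\lambda)_+$. This is the total variation distance from $D$ to the nearest distribution $D'\le P/\lambda$. Indeed, the excess mass must be moved, and there is room for it under the cap.

**Examples.** The following classes are convex.

- *Bounded second moment.* If $\mathbb E_P[(D/P)^2]\le\rho^2$, then $D(A)\le\rho\sqrt{P(A)}$. Hence $\Delta_\lambda\le\lambda\rho^2/4$.

- *Bounded relative entropy.* Let $U$ be uniform on $\{0,1\}^d$, and consider all $D$ with $\mathrm{KL}(D\|U)\le\kappa$, where $\kappa\geq 1$. For $\lambda<1$ and every integer $j\in[\kappa/\ln2,\,d]$,
$$\frac{\kappa}{j\ln2}-\frac{2^{-j}}\lambda\ \le\ \Delta_\lambda\ \le\ \frac{\kappa+\ln2}{\ln(1/\lambda)}.$$
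For the upper bound, take $P=U$. Only sets with $U(A)<\lambda$ matter, and data processing gives $D(A)\ln(1/U(A))\le\kappa+\ln2$. For the lower bound, any $P$ gives mass at most $2^{-j}$ to some subcube of codimension $j$. Mix the uniform distribution on that subcube into $U$ with weight $\kappa/(j\ln2)$.

By Theorem 1.1, small error $\epsilon$ on the second class costs $\exp(\Theta(\kappa/\epsilon))$ probes per round when $d\gg\kappa/\epsilon$. This holds for polylogarithmic sample size, up to factors polynomial in $M$, $\log T$ and $1/\epsilon$.

## 3 ADA Mechanism via Capped Multiplicative Weights

> **Algorithm 1**
>
> **Input:** a sample $S$, a sampler for $P$, a defect bound $\theta\ge0$, and $\lambda,\eta,\delta,T$.
>
> Set $\gamma=\eta/7$, $V=1/(\lambda\gamma)$, $\beta=\gamma/6$, $g\equiv0$, and
> $$K=\lfloor12\gamma^{-2}(1+\ln V)\rfloor+1,\qquad L=\lceil7V\gamma^{-2}\ln(8T/\delta)\rceil.$$
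> For each query $q_t$:
>
> 1. Let $v_t$ be $q_t(S)$ rounded to the nearest multiple of $\gamma$.
> 2. Put $w=\min\{e^g,V\}$. On $L$ fresh records from $P$, compute the average $u_t$ of $wq_t$ and the average $m_t$ of $w$.
> 3. If $|u_t-v_t|>\theta+6\gamma$ and fewer than $K$ updates have occurred, *update*:
>    - Set $h\equiv-1$ if $m_t>2$, and $h=\operatorname{sgn}(v_t-u_t)\,q_t$ otherwise.
>    - Set $g\leftarrow g+\beta h$ and $a_t=v_t$.
> 4. Otherwise, set $a_t=u_t$.
> 5. Send $a_t$, clipped to $[-1,1]$.

**Overview.** The measure $wP$ models the dense part of the population. Its mass need not be one. The remaining part of the population is predicted to contribute zero, which costs at most that part's mass. The updates with $h\equiv-1$ keep the mass of the model bounded. The function $g$ is stored as a list of updates, so evaluating it takes at most $K$ query evaluations.

**Accuracy and Efficiency.** A *vote set* is a set $\{x:\sum_{j\le k}\sigma_jq_j(x)>b\}$, where $k\le K$, $\sigma_j\in\{-1,1\}$, $b\in\mathbb R$, and each $q_j$ is a query the analyst is allowed to ask.

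**Theorem 3.1 [Upper Bound].** *Suppose $D(A)\le P(A)/\lambda+\theta$ for every vote set $A$. Then Algorithm 1 is $(\theta+\eta,\delta)$-accurate with*

$$M=O\Big(\eta^{-4}\log\frac1{\lambda\eta}\log\frac T\eta+\eta^{-2}\log\frac1\delta\Big).$$

*Each round uses $L=O(\lambda^{-1}\eta^{-3}\log(T/\delta))$ prior samples and at most $M+(K+1)L$ query evaluations.*

For a union of convex classes, a suitable prior can be selected from the data.

**Corollary 3.2 [Unions of Classes].** *Let $\mathcal C=\mathcal C_1\cup\dots\cup\mathcal C_m$ and $\Delta=\max_j\Delta_\lambda(\mathcal C_j)$. There is a $(\Delta+\eta,\delta)$-accurate black-box mechanism on $\mathcal C$ with at most $H$ samples and $H/\lambda$ probes per round, where $H=\operatorname{poly}(1/\eta,\log(mT/(\lambda\delta)))$.*

When the pieces are convex, Theorem 4.1 applied to the worst piece gives the matching lower bound.

## 4 Lower Bound Analysis

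**Theorem 4.1 [Lower Bound].** *There is a universal constant $C$ with the following property. Let $\mathcal C$ be convex and $T\ge C\eta^{-5}M^2$. For every black-box mechanism with $M$ samples and at most $\eta/(40\lambda)$ probes, some analyst achieves*

$$\Pr\Big[\max_t|a_t-q_t(D)|>\Delta_\lambda(\mathcal C)-\eta\Big]\ge\frac23 .$$

### 4.1 Proof Sketch of Theorem 4.1

**Step 1. Finding hidden sets inside the class.** The minimax theorem gives the following.

**Lemma 4.2 [Hidden Sets].** *For every $\gamma>0$, there is a random pair $(A,D_A)\in\mathcal F\times\mathcal C$ such that*

$$\mathbb E\,D_A(A)\ge\Delta_\lambda(\mathcal C;\mathcal F)-\gamma,\qquad \Pr[x\in A]\le\lambda\quad\text{for every }x.$$

**Step 2. Tracing the sets that the mechanism uses.** The analyst runs the following game. The *responder* is an arbitrary stateful procedure with its own independent randomness.

> **Game 2: Tracing with $N$ users, $R$ rounds and parameter $\gamma\in(0,1]$**
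>
> All users start active, with score zero. In round $t$:
>
> 1. Set $p_t=1$ or $p_t=-1$, each with probability $1/4$. Otherwise draw $p_t$ from the density $1/(\pi\sqrt{1-p^2})$ on $(-1,1)$.
> 2. Draw independent signs $c_{t,1},\dots,c_{t,N}$ of mean $p_t$. Put $b_{t,i}=c_{t,i}$ for active users and $b_{t,i}=0$ for the others.
> 3. Send $b_t$ to the responder and receive $y_t\in\{-1,1\}$.
> 4. If $|p_t|<1$, add $y_t(c_{t,i}-p_t)/\sqrt{1-p_t^2}$ to the score of each active user $i$.
> 5. *Accuse* each user whose score exceeds $B=\sqrt{R/\gamma}$. Accused users become inactive.

The responder is *consistent* if $y_t=p_t$ whenever $|p_t|=1$.

**Lemma 4.3 [Tracing].** *Let $R\ge12100N^2/\gamma$.*

1. *Every responder is consistent with probability at most $1/10$.*
2. *If the responder ignores coordinate $i$, then user $i$ is accused with probability at most $\gamma$.*

**Step 3. Combining the two.** Each user receives an independent hidden set, and the queries place $b_{t,i}$ on the set of user $i$. Few sets are sampled or probed, so few users are accused. The remaining sets have total mass nearly $\Delta_\lambda$ or more. A mechanism with smaller error would therefore give a consistent responder.

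## 5 Guarantees for Polynomial-Size Mechanisms

Now let $\mathcal C=(\mathcal C_d)$ be a sequence of convex classes on $\{0,1\}^d$. Queries are given as circuits, and their number and size are polynomial in $d$. A mechanism is a stateful randomized circuit of polynomial size. Its size may be chosen after the bounds on the queries. All cryptographic assumptions are against polynomial-size circuits.

Let $\mathcal F_s$ consist of the sets decided by circuits of size at most $s$. Define the *computational defect*

$$\Delta^*(\mathcal C)=\sup_{a\in\mathbb N}\ \inf_{b\in\mathbb N}\ \limsup_{d\to\infty}\ \Delta_{d^{-b}}(\mathcal C_d;\mathcal F_{d^a}).$$

**Pseudodensity.** Following [Huh26], $D$ is *$(\xi,\lambda,P)$-pseudodense* for a query family if some distribution $D'\le P/\lambda$ agrees with $D$ within $\xi$ on every query in that family.

The equality $\Delta^*(\mathcal C)=0$ is equivalent to the following statement (Appendix C.2). For every $a$ and $\xi>0$, there are $b$ and polynomial-size samplers for priors $P_d$ such that, for all large $d$, every member of $\mathcal C_d$ is $(\xi,d^{-b},P_d)$-pseudodense for circuits of size $d^a$.

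**Evasive Obfuscation.** Consider a sequence of distributions over Boolean circuits, with a common polynomial size and input length for each $d$. It is *evasive* if $\max_z\Pr_C[C(z)=1]$ is negligible in $d$. It need not be efficiently samplable.

Our assumption is that there is a randomized map $\mathcal O$ with two properties:

- It sends each circuit to an equivalent circuit of polynomially larger size.
- For every evasive sequence, $\mathcal O(C)$ is computationally indistinguishable from $\mathcal O(Z)$, where $Z$ is the zero circuit of the same size and input length.

This is the zero-function case of strong indistinguishability obfuscation [BCKP14]; see also [BBC+14]. We do not need $\mathcal O$ to be efficient.

**Theorem 5.1 [Computational Characterization].** *Fix a constant $\epsilon>0$.*

1. *Suppose $\epsilon>\Delta^*(\mathcal C)$. For all polynomial bounds on the number and size of queries, there is a polynomial-size mechanism with $O(\log d\log 2T)$ samples that is $(\epsilon,1/3)$-accurate for all large $d$.*
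2. *Suppose $\epsilon<\Delta^*(\mathcal C)$, and assume evasive obfuscation. For every polynomially bounded $M$, there is an analyst asking $O(M^2)$ polynomial-size queries against which every polynomial-size mechanism with $M$ samples fails to be $(\epsilon,1/3)$-accurate for infinitely many $d$.*

**Classes Containing Codes.** Say that $\mathcal C$ *contains a decodable code* if, for some constant $a>0$ and $\ell=\lceil d^a\rceil$, there are polynomial-size circuits $\mathrm{Dec}:\{0,1\}^d\to\{0,1\}^{2\ell}$ and distributions $D_u\in\mathcal C_d$, one for each $u\in\{0,1\}^{2\ell}$, such that

$$\max_u\Pr_{x\sim D_u}[\mathrm{Dec}(x)\ne u]\to0.$$

**Theorem 5.2 [Hardness from One-Way Functions].** *Assume one-way functions exist. If $\mathcal C$ is convex and contains a decodable code, then the conclusion of Theorem 5.1(2) holds for every constant $\epsilon<1$ and all large $d$.*

For example, take all distributions obtained from an arbitrary one by flipping each bit independently with a fixed probability below $1/2$. A repetition code with majority decoding shows that this smoothed class satisfies the hypothesis.

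**Conjunction Queries.** A *local generator with polynomial stretch* is a pseudorandom generator from $\ell$ bits to $\ell^{1+\Omega(1)}$ bits in which each output depends on a constant number of seed bits.

**Theorem 5.3 [Hardness for Conjunctions].** *Assume such a generator exists. For every $\zeta\in(0,1)$, there are constants $\epsilon,C'>0$ such that the following holds. Every polynomial-size mechanism with $M\le d^{1-\zeta}$ samples fails, for all large $d$, to be $(\epsilon,1/3)$-accurate for $C'M^2$ adaptive monotone conjunctions over arbitrary distributions on $\{0,1\}^d$.*

## 6 Discussion and Limitations

For convex classes, the defect separates two regimes. Efficient mechanisms need polylogarithmically many samples for errors above it and $\Omega(\sqrt T)$ samples for errors below it. In particular, no convex condition gives efficient black-box ADA at every accuracy unless it implies approximate density in a single prior.

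Convexity cannot simply be removed. Point masses have defect close to one when $\lambda\gg1/|\mathcal X|$, yet one sample identifies them. Corollary 3.2 covers unions of exponentially many convex pieces, but its prior selection is efficient only in probes. We do not characterize arbitrary nonconvex classes.

The general lower bound for circuits uses a strong obfuscation assumption, and we do not know how to obtain it from one-way functions. The sampler in Theorem 5.1(1) is nonuniform, although Algorithm 1 is uniform once a sampler is supplied. We have not optimized the powers of $\eta$.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Theorem 3.1

**Step 1. The empirical means are accurate.** Fix the coins of the analyst and the mechanism, including all prior samples. Record $(t,v_t)$ at every update. This list determines the entire interaction without further access to $S$. On every execution it has at most $K$ entries, and $v_t$ takes at most $3/\gamma$ values. Hence there are at most $(4T/\gamma)^K$ lists.

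Each list determines $T$ queries that are independent of $S$. For each of them, Hoeffding's inequality bounds the probability that $|q(S)-q(D)|>\gamma/2$ by $2e^{-M\gamma^2/8}$. Suppose

$$M\ge8\gamma^{-2}\big(K\ln(4T/\gamma)+\ln(4T/\delta)\big).$$

A union bound shows that, with probability at least $1-\delta/2$,

$$|v_t-q_t(D)|\le\gamma\quad\text{for all }t.\tag{A.1}$$

**Step 2. The prior estimates are accurate.** Consider a round that begins with $\mathbb E_Pw\le3$. Both $w$ and $wq_t$ are bounded in absolute value by $V$ and have second moment at most $3V$. By Bernstein's inequality, each estimate has error greater than $\gamma$ with conditional probability at most $2e^{-L\gamma^2/(7V)}\le\delta/(4T)$. Thus, with probability at least $1-\delta/2$, all such rounds satisfy

$$|u_t-\mathbb E_P[wq_t]|\le\gamma,\qquad|m_t-\mathbb E_Pw|\le\gamma.\tag{A.2}$$

On this event, $\mathbb E_Pw\le3$ holds throughout. Initially the mass is one. An update with $m_t>2$ cannot increase it, and any other update leaves it at most $e^\beta(2+\gamma)\le3$. From now on, assume (A.1) and (A.2).

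**Step 3. Fewer than $K$ updates occur.** Suppose otherwise, and let $g^*$ be the function after update $K$. The set $A=\{g^*>\ln V\}$ is a vote set, and $P(A)\le3/V=3\lambda\gamma$. Therefore $D(A)\le\theta+3\gamma$. Let $\nu$ be the restriction of $D$ to the complement of $A$, without normalization. Every query satisfies

$$|q(\nu)-q(D)|\le\theta+3\gamma.\tag{A.3}$$

We claim that every update direction $h$ satisfies

$$h(\nu)-\mathbb E_P[wh]\ge\gamma,\tag{A.4}$$

where $w$ is the weight before that update. If $m_t\le2$, then (A.1)–(A.3) bound the left side below by $|v_t-u_t|-2\gamma-(\theta+3\gamma)>\gamma$. If $m_t>2$, the left side is $\mathbb E_Pw-\nu(\mathcal X)\ge1-\gamma\ge\gamma$.

Define

$$\psi(z)=\int_{-\infty}^z\min\{e^r,V\}\,dr,\qquad\Phi(g)=\mathbb E_P\psi(g)-g(\nu).$$

Since $\ln\psi'$ is $1$-Lipschitz, $|\psi'(z+r)-\psi'(z)|\le2|r|\psi'(z)$ for $|r|\le1$. Integration gives

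$$\psi(z+r)\le\psi(z)+(r+r^2)\psi'(z).$$

By (A.4), each update therefore changes $\Phi$ by at most $-\beta\gamma+3\beta^2=-\gamma^2/12$.

Initially $\Phi(0)=1$. At the end, $\Phi(g^*)\ge-\ln V$, because $\psi\ge0$ and $g^*\le\ln V$ on the support of $\nu$. It follows that $K\le12\gamma^{-2}(1+\ln V)$, contradicting the choice of $K$.

**Step 4. Conclusion.** Each unclipped answer is now either $v_t$ or within $\theta+6\gamma$ of $v_t$. Its error is at most $\theta+7\gamma=\theta+\eta$, and clipping cannot increase it. ∎

The proof uses the estimates only through (A.2). Computing weights to precision $\gamma/2$ and enlarging $L$ by a constant factor therefore gives a finite-precision implementation.

### A.2 Proof of Corollary 3.2

Let $P_j$ be an optimal prior for $\mathcal C_j$, and let $\bar P$ be their average. Put $\gamma=\eta/6$ and $J=\lceil\gamma^{-1}\log_2m\rceil$. Start with the measure $Q=\bar P$.

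Using fresh samples, estimate $D(\{P_j>2Q\})$ within $\gamma$ for every $j$. If some estimate exceeds $2\gamma$, select that $P_j$, replace $Q$ by the pointwise maximum of $Q$ and $P_j$, and repeat. Otherwise stop. Allow at most $J+1$ batches, each of size $O(\gamma^{-2}\log(m(J+1)/\delta))$. All estimates are then accurate with probability at least $1-\delta/2$.

Always $\bar P\le Q\le m\bar P$. Thus $\mathbb E_D\log_2(Q/\bar P)$ lies in $[0,\log_2m]$, where we take the ratio to be one when $\bar P=0$. Each selection increases this quantity by more than $\gamma$. The procedure therefore stops after at most $J$ selections, and then $D(\{P_j>2Q\})\le3\gamma$ for all $j$.

Let $\hat P$ be the uniform mixture of $\bar P$ and the selected priors, so that $Q\le(J+1)\hat P$. If $D\in\mathcal C_j$, every set $A$ satisfies

$$D(A)\le3\gamma+D(A\cap\{P_j\le2Q\})\le\Delta+\frac\eta2+\frac{2(J+1)}\lambda\hat P(A).$$

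Apply Theorem 3.1 on fresh samples, with prior $\hat P$, slack $\eta/2$ and failure probability $\delta/2$. ∎

## Appendix B. Proof of the Black-Box Lower Bound

### B.1 Proof of Theorem 4.1

Write $\Delta=\Delta_\lambda(\mathcal C)$ and set

$$\gamma=\eta/40,\qquad N=\lceil M/\gamma^2\rceil,\qquad R=\lceil12100N^2/\gamma\rceil.\tag{B.1}$$

The analyst draws $N$ independent pairs $(A_i,D_i)$ from Lemma 4.2 and chooses $D=N^{-1}\sum_iD_i\in\mathcal C$. We generate each sample by first choosing a uniform index $i$ and then drawing from $D_i$. A user is *sampled* if its index is chosen at least once.

The analyst runs Game 2. In round $t$, it forms

$$f_t(x)=\operatorname{sgn}\Big(\sum_ib_{t,i}\mathbf 1_{A_i}(x)\Big).\tag{B.2}$$

It asks two Boolean queries, obtained by replacing the zero values of $f_t$ with $+1$ and with $-1$. Their average is $f_t$. It sets $y_t=1$ if the average of the two answers is positive, and $y_t=-1$ otherwise. This construction, together with the mechanism, is a responder. It uses $2R=O(\eta^{-5}M^2)$ queries.

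**Claim 1.** *Each user is accused with probability at most $3\gamma$.*

*Proof.* User $i$ is sampled with probability at most $M/N\le\gamma$. Condition on its not being sampled. Consider a second execution with the same sample and coins, in which $A_i$ is replaced by $\emptyset$ in every query.

The second responder ignores coordinate $i$, so it leads to an accusation of $i$ with probability at most $\gamma$. Its probes are independent of $A_i$, and there are at most $\gamma/\lambda$ of them. Hence some probe lies in $A_i$ with probability at most $\gamma$. If none does, every evaluation returns the same value in both executions, so they have the same answers and accusations. Adding the three probabilities proves the claim. ∎

**Claim 2.** *Whenever the conclusion of Claim 1 holds, all answers have error at most $\Delta-\eta$ with probability less than $1/3$.*

*Proof.* The average $N^{-1}\sum_iD_i(A_i)$ has mean at least $\Delta-\gamma$ and variance at most $\gamma^2/4$. By Chebyshev's inequality, it is at least $\Delta-3\gamma$ except with probability $1/16$. By Markov's inequality, at most $30\gamma N$ users are accused, except with probability $1/10$.

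Suppose both bounds hold. In a round with $|p_t|=1$, the function $p_tf_t$ is the indicator of the union of the active sets. Therefore

$$p_tf_t(D)\ge\frac1N\sum_{i\text{ active}}D_i(A_i)\ge\Delta-33\gamma>\Delta-\eta.$$

If all errors are at most $\Delta-\eta$, then $y_t=p_t$ in every such round. By Lemma 4.3, this consistency event has probability at most $1/10$. The total is at most $1/16+1/10+1/10<1/3$. ∎

The two claims prove the theorem. ∎

### B.2 Proofs of the Technical Lemmas

*Proof of Lemma 4.2.* Put $v(A)=\sup_{D\in\mathcal C}D(A)$. Consider the finite zero-sum game in which the minimizer chooses $x\in\mathcal X$, the maximizer chooses $A\in\mathcal F$, and the payoff is $v(A)-\mathbf 1_A(x)/\lambda$. Its value is $\Delta=\Delta_\lambda(\mathcal C;\mathcal F)\ge0$. By the minimax theorem, some random $A$ satisfies

$$\mathbb E\,v(A)-\Pr[x\in A]/\lambda\ge\Delta\quad\text{for every }x.$$

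Thus $\mathbb E\,v(A)\ge\Delta$. Since $v\le1$, also $\Pr[x\in A]\le\lambda$. For each $A$, choose $D_A\in\mathcal C$ with $D_A(A)\ge v(A)-\gamma$. ∎

*Proof of Lemma 4.3.* Fix the responder's randomness. Let $z_{t,i}$ be the score increment of user $i$ in round $t$, which is zero if nothing is added. Then $\mathbb E z_{t,i}^2\le1$.

For part 2, the reply $y_t$ is independent of $c_{t,i}$ given the past and $p_t$. The score of user $i$ is therefore a martingale whose final variance is at most $R$. By the maximal inequality, it ever exceeds $B$ with probability at most $R/B^2=\gamma$.

For part 1, condition on the past and let $F(p)=\mathbb E[y_t\mid p_t=p]$, a polynomial in $p$. Differentiating the product distribution of the active signs gives

$$F'(p)=\mathbb E\Big[y_t\sum_{i\text{ active}}\frac{c_{t,i}-p}{1-p^2}\ \Big|\ p_t=p\Big].$$

Consequently,

$$\mathbb E\Big[\sum_iz_{t,i}\ \Big|\ \text{past}\Big]=\frac12\int_{-1}^1\frac{\sqrt{1-p^2}\,F'(p)}{\pi\sqrt{1-p^2}}\,dp=\frac{F(1)-F(-1)}{2\pi}.$$

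The conditional probability of an inconsistent reply in this round is $\mu_t=(2-F(1)+F(-1))/8$. The expected total increment is thus $(1-4\mu_t)/\pi$.

Let $I_t$ indicate that all replies before round $t$ were consistent, and let $\rho$ be the probability of consistency throughout. Then $\mathbb EI_t\ge\rho$. Also $\sum_t\mathbb E[I_t\mu_t]\le1$, because there is at most one first inconsistency. Hence

$$\sum_i\mathbb E\sum_tI_tz_{t,i}\ge(R\rho-4)/\pi.$$

For each $i$, the sum $\sum_tI_tz_{t,i}$ is the score of user $i$ at some time. A score stops changing once it exceeds $B$, so this sum is at most $B+\max_t|z_{t,i}|$. Moreover,

$$\mathbb E\max_t|z_{t,i}|\le\Big(\sum_t\mathbb Ez_{t,i}^2\Big)^{1/2}\le\sqrt R\le B.$$

Thus $R\rho\le4+2\pi NB\le11NB$, which gives $\rho\le11N/\sqrt{\gamma R}\le1/10$. ∎

## Appendix C. Proofs for Polynomial-Size Mechanisms

### C.1 Two Common Observations

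In each attack below, user $i$ has a pad $r_i\in\{-1,1\}^R$. The queries use $b_{t,i}$ only through the masked value $e_{t,i}=b_{t,i}r_{i,t}$.

**Masking.** Suppose $r_i$ is uniform, independent of all other randomness, and used nowhere else. Until user $i$ is accused, its masked values are uniform signs independent of the variables $p_t$ and $c_t$. Up to that accusation, the execution has the same distribution as one in which the responder generates these signs itself. By Lemma 4.3(2), user $i$ is accused with probability at most $\gamma$.

**Simulation.** Suppose user $i$ is not sampled. Fix everything generated independently of the cryptographic object being replaced, including the sample, the mechanism's coins and all $p_t,c_t$. The event that $i$ is accused is then computed from that object by a polynomial-size circuit.

The real-valued scores cause no difficulty here. Each comparison of a partial score with $B$ is a fixed linear threshold function of at most $R$ reply bits. Every threshold function on $R$ bits has an equivalent representation with integer weights of $O(R\log R)$ bits [Mur71].

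It follows that replacing the object by a computationally indistinguishable one changes the accusation probability by $o(1)$. The bound is uniform in $i$, since a nonuniform distinguisher can use the best index and the best fixed values at each length.

### C.2 Proof of Theorem 5.1

**Upper bound.** Choose $\eta\le1/2$ with $\Delta^*+3\eta\le\epsilon$. Suppose queries have size at most $d^a$, where $a\ge1$, and put $s=d^{a+1}$. By definition, there is $b$ such that, for $\lambda=d^{-b}$ and all large $d$, some prior $P$ has defect at most $\Delta^*+\eta$ on $\mathcal F_s$.

There are $2^{O(s\log s)}$ sets in $\mathcal F_s$. By Hoeffding's inequality, some multiset of $O(s\log s/(\eta\lambda)^2)$ records approximates all their $P$-masses within $\eta\lambda$. Hardwire this multiset, with size a power of two, and use its uniform distribution as the prior. The defect is now at most $\theta=\Delta^*+2\eta$.

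Algorithm 1 has $K=O(\log d)$, so every vote set belongs to $\mathcal F_s$ for large $d$. Theorem 3.1 proves part 1.

**Lower bound.** Choose $\eta\le1/2$ with $\epsilon+\eta<\Delta^*$. There are $a$ and lengths $d_1<d_2<\cdots$ such that

$$\Delta_{d_b^{-b}}(\mathcal C_{d_b};\mathcal F_{d_b^a})>\epsilon+\eta\quad\text{for every }b.$$

At these lengths, Lemma 4.2 gives hidden sets with circuits of size $d^a$. The probability that such a set contains any fixed record is negligible along the sequence.

Use the parameters (B.1) and the population from Appendix B.1. Draw independent uniform pads, and define

$$C_i(x,t,\sigma)=\mathbf 1\{x\in A_i\text{ and }r_{i,t}=\sigma\}.$$

Pad these circuits to a common polynomial size and let $O_i=\mathcal O(C_i)$. Present the function (B.2) by the circuit

$$f_t(x)=\operatorname{sgn}\Big(\sum_ie_{t,i}\big[O_i(x,t,1)-O_i(x,t,-1)\big]\Big).$$

Its size is a polynomial that does not depend on the mechanism's size.

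Condition on user $i$ not being sampled. For every fixed pad, the distribution of $C_i$ is evasive, where we use zero circuits at all other lengths. By the simulation observation, we may replace $O_i$ with $\mathcal O(Z)$ at a cost of $o(1)$. After this replacement, $r_i$ appears only in the masked values, so the masking observation applies.

User $i$ is therefore accused with probability at most $M/N+\gamma+o(1)\le3\gamma$. The proof of Claim 2 in Appendix B.1 uses only this bound and the values of the queries. It shows that, at all sufficiently large selected lengths, all answers have error at most $\epsilon$ with probability less than $1/3$. ∎

**Equivalence with pseudodensity.** If $D$ is $(\xi,\lambda,P)$-pseudodense for size-$s$ circuits, then $D(A)\le P(A)/\lambda+\xi/2$ for all $A\in\mathcal F_s$. The pseudodensity statement in Section 5 therefore implies $\Delta^*=0$.

Conversely, suppose $\Delta^*=0$. Take the samplable prior constructed above, with $\theta=2\eta$ and $\eta$ small. Run Algorithm 1 using exact expectations, and supply a query of size $d^a$ that triggers an update whenever one exists. By Step 3 of Appendix A.1, this stops before $K$ updates.

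At that point, $wP$ agrees with $D$ within $\xi'=\theta+6\gamma\le3\eta$ on all such queries, including the constant $1$. Its normalization is therefore at most $VP/(1-\xi')$ pointwise and agrees with $D$ within $2\xi'$. Since $V$ is polynomial in $d$ and $\eta$ is arbitrarily small, the pseudodensity statement follows. ∎

### C.3 Proof of Theorem 5.2

We may assume $\epsilon\ge1/2$. Put $\eta=1-\epsilon$ and use (B.1). One-way functions give a pseudorandom generator $G:\{0,1\}^\ell\to\{-1,1\}^R$ [HILL99]. For large $d$, we have $N\le2^\ell$, so user indices can be written with $\ell$ bits.

Draw independent uniform seeds $z_i$, and put

$$r_i=G(z_i),\qquad D=\frac1N\sum_iD_{(i,z_i)}.$$

In round $t$, the function $f_t$ decodes its input as $(i,z)$. It returns $e_{t,i}G(z)_t$ if $i\in[N]$, and zero otherwise. Obtain $y_t$ from two Boolean queries as before.

If user $i$ is not sampled, the execution uses $z_i$ only through $G(z_i)$. Replace this pad by a uniform one. By Appendix C.1, each user is accused with probability at most $3\gamma$ for large $d$. Thus at most $30\gamma N$ users are accused, except with probability $1/10$.

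On this event, every round with $|p_t|=1$ satisfies

$$p_tf_t(D)\ge1-30\gamma-o(1)>\epsilon,$$

where $o(1)$ accounts for decoding errors. Accuracy would then imply consistency. By Lemma 4.3, the mechanism is accurate with probability at most $1/5$. ∎

### C.4 Proof of Theorem 5.3

**Step 1. The population.** Compose the assumed generator with itself a constant number of times. This gives a generator $G$ with at least $\ell^{3/\zeta}$ outputs and constant locality $k$. Write its $t$-th output as $G_t(z|_{I_t})\in\{-1,1\}$, where $|I_t|=k$.

For a sufficiently large integer $C$ depending on $k$, set

$$\gamma=1/100,\qquad N=CM,\qquad R=12100N^2/\gamma,\qquad\ell=\lfloor d^\zeta/(2C)\rfloor.$$

Then $2N\ell\le d$, and $R\le\ell^{3/\zeta}$ for large $d$.

Reserve $N$ blocks of $2\ell$ attributes. Draw independent uniform seeds $z_i\in\{0,1\}^\ell$, and let $r_i$ be the first $R$ outputs of $G(z_i)$. The record of user $i$ contains $z_i$ and its bitwise complement in block $i$, and has ones everywhere else. Let $D$ be uniform on these $N$ records.

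**Step 2. The queries.** In round $t$, draw an independent uniform $v_i\in\{0,1\}^k$ for each user. Build one monotone conjunction by choosing attributes from each block $i$:

- If $e_{t,i}=G_t(v_i)$, choose the $k$ attributes that are all one exactly when the seed equals $v_i$ on $I_t$.
- Otherwise, choose the attribute for the first seed bit and the attribute for its complement.

Record $i$ satisfies every condition outside block $i$. It satisfies the whole conjunction exactly when $v_i=z_i|_{I_t}$ and $b_{t,i}=1$. The query has value $1$ on satisfying records and $-1$ on the others. Set $y_t=1$ if its answer exceeds $-1+2^{-k-2}$, and $y_t=-1$ otherwise.

**Step 3. Accuracy implies consistency.** The seed of an unsampled user enters the execution only through its pad. By Appendix C.1, for $C\ge100$ and large $d$, each user is accused with probability at most $3\gamma$. Hence at least $N/2$ users remain active, except with probability $6/100$.

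If $p_t=-1$, the population answer is $-1$. If $p_t=1$, each active user satisfies the conjunction independently with probability $2^{-k}$. When at least $N/2$ users are active, a Chernoff bound shows that the population answer is at least $-1+2^{-k-1}$, except with probability $\exp(-2^{-k}N/16)$. For large $C$, these exceptional probabilities sum to at most $1/10$ over all $R$ rounds.

Outside these events, accuracy $\epsilon=2^{-k-3}$ implies consistency. By Lemma 4.3, the mechanism is accurate with probability at most $6/100+1/10+1/10<1/3$. The attack uses $R=C'M^2$ conjunctions. ∎
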